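# On the Complexity of Stochastic Bilinear Games in the Interpolation Setting: The Optimal Exponent is 4/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the oracle complexity of stochastic bilinear minimax optimization when the noise vanishes at the Nash equilibrium. Let $\kappa$ be the ratio of a bound on the norms of the sampled coupling matrices to the smallest singular value of their mean. Full-batch methods need about $\kappa$ gradient evaluations, while the known guarantees for stochastic methods, including Stochastic ExtraGradient (SEG), are of order $\kappa^2$ or worse. We show that SEG with restarted iteration averaging, applied to a lifted game with a variance penalty, reaches accuracy $\epsilon$ in dimension $d$ with $O(\kappa^{4/3}\log(d/\epsilon))$ stochastic gradient evaluations and $O(d)$ memory. The exponent $4/3$ is optimal among all randomized algorithms, already in dimension polynomial in $\kappa$. In fact, with $\kappa^{4/3-\delta}$ samples, no number of gradient evaluations polynomial in $\kappa$ guarantees a small constant relative error.

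## 1 INTRODUCTION

Bilinear games are the basic test case for minimax optimization, since they isolate the rotation that separates games from minimization. With exact gradients their complexity is known. With stochastic gradients, the setting in which linear convergence remains possible is *interpolation*, where all samples share an equilibrium. A natural question is how much of the full-batch rate survives there.

We consider the problem
$$
\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d}\ f(x,y)=\mathbb E_\xi\big[x^\top B_\xi y+x^\top g^x_\xi+(g^y_\xi)^\top y\big]. \tag{1}
$$
With $z=[x;y]$, write $F_\xi(z)=[B_\xi y+g_\xi^x;\,-B_\xi^\top x-g_\xi^y]$, $F=\mathbb EF_\xi$ and $B=\mathbb EB_\xi$. Interpolation means that $F_\xi(z^*)=0$ almost surely. This covers every consistent square linear system that is observed through random samples.

Li et al. (2022) showed that SEG with restarted iteration averaging attains the optimal full-batch rate on (1) as the noise in $B_\xi$ tends to zero. They listed the optimality of their bounds as a direction for further work. Suppose that the singular values of $B$ lie in $[\mu,L]$ and the noise has norm at most $\sigma\le L$. Their accelerated guarantee then has the full-batch order $L/\mu$ when $\sigma=O(\mu)$. When $\sigma$ is comparable to $L$, the better of their two linear rates has worst-case order $(L/\mu)^2$. This is also what one would guess, since estimating $B$ to accuracy $\mu$ takes at least of order $(\sigma/\mu)^2$ samples.

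The guess turns out to be wrong. We run restarted, averaged SEG on the **lifted game**
$$
\min_{z\in\mathbb R^{2d}}\max_{u\in\mathbb R^{2d}}\ \eta\,\langle u,F(z)\rangle+\frac\gamma2\,\mathbb E_\xi\|F_\xi(z)-F(z)\|^2, \tag{2}
$$
and we measure progress by the Frobenius norm of the second-moment matrix of the error, in place of its trace. Together these allow a step size of order $K^{-1/4}$ over $K$ iterations, where the usual analysis allows $K^{-1/2}$.

**Main contributions.**

(i) The averaged iterate has residual $O(L/K+\sigma/K^{3/4})$ in a norm that controls every fixed linear functional [Theorem 3.1]. The bound involves neither $d$ nor $\mu$, and it allows unbounded noise.

(ii) With scheduled restarting, relative mean squared error $\epsilon$ is reached with
$$
O\Big(\Big[\frac L\mu+\Big(\frac\sigma\mu\Big)^{4/3}\Big]\log\frac{2d}\epsilon\Big) \tag{3}
$$
oracle calls [Theorem 3.2]. The full-batch linear rate therefore persists up to noise level $\sigma=L^{3/4}\mu^{1/4}$.

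(iii) The exponent $4/3$ cannot be improved by any randomized algorithm, even with unlimited memory and free choice of which samples to reuse [Theorem 4.1].

### 1.1 Related Work

**Bilinear minimax optimization.** The extragradient method is due to Korpelevich (1976). The optimal full-batch complexity is of order $(L/\mu)\log(1/\epsilon)$ (Azizian et al., 2020). Dereziński et al. (2026) proved the corresponding lower bound for linear systems against all randomized matrix-vector algorithms, and Shamir (2026) gave a shorter proof.

**Stochastic bilinear games and variational inequalities.** The closest work is Li et al. (2022), from which we take restarted averaging and the telescoping argument behind it. Linear convergence of SEG under interpolation goes back to Vaswani et al. (2019). Neu and Okolo (2024) and Alacaoglu et al. (2025) treat noise that grows with the iterates, and Yoon and Loizou (2026) compare same-sample and independent-sample SEG. Chen and Luo (2024) and Lee and Kim (2026) obtain near-optimal residual bounds for monotone problems with bounded variance. For finite sums, variance reduction gives linear rates that depend polynomially on the number of summands (Lu and Yang, 2021). We know of no earlier oracle bound for (1) that is subquadratic in the condition number without a polynomial dependence on the dimension or the number of summands.

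**Interpolation and acceleration.** For least squares, acceleration is governed by a statistical condition number (Jain et al., 2018) or by the batch size (Garg and Dereziński, 2026). For general convex objectives, it does not reduce the worst-case number of samples (Woodworth and Srebro, 2021).

**Origins of the techniques.** Attaching a multiplier to a stochastic linear equation is familiar from gradient temporal-difference learning (Liu et al., 2015). The penalty in (2) is a relative of the Hamiltonian of Loizou et al. (2020). Second-moment recursions are standard (Jain et al., 2018), as are Schatten norms for random matrix products (Huang et al., 2022). Our lower bound uses:

- a second-moment calculation of the kind found in signal detection and discrepancy theory (Ingster and Suslina, 2003; Altschuler and Niles-Weed, 2022);
- the parity argument of Aspnes et al. (1994);
- random rotations, in the spirit of Chewi et al. (2024), Dereziński et al. (2026) and Shamir (2026).

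**Organization.** §2 gives the assumptions, §3 the algorithm and its rates, and §4 the lower bound. §5 concludes. Appendix A compares rates, and Appendices B and C contain the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm, with $\langle X,Y\rangle=\operatorname{tr}(XY^\top)$. The symbols $\vee$, $\wedge$ and $\circ$ denote maximum, minimum and entrywise product. For a random vector $v\in\mathbb R^{2d}$ let
$$
\|v\|_\star=\big\|\mathbb E[vv^\top]\big\|_F^{1/2}.
$$
This equals $\|v\|$ when $v$ is deterministic. For a fixed vector $a$ and a fixed matrix $C$,
$$
\begin{aligned}
\mathbb E\langle a,v\rangle^2&\le\|a\|^2\|v\|_\star^2, &\qquad \mathbb E\|v\|^2&\le\sqrt{2d}\,\|v\|_\star^2,\\
\|Cv\|_\star&\le\|C\|\,\|v\|_\star, &\qquad \|v+v'\|_\star^2&\le2\|v\|_\star^2+2\|v'\|_\star^2 .
\end{aligned}\tag{4}
$$
The last inequality holds because $\|\cdot\|_F$ is monotone on positive semidefinite matrices.

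## 2 SETUP FOR MAIN RESULTS

An algorithm draws independent samples $\xi_1,\xi_2,\dots$. One *oracle call* returns $F_{\xi_i}(z)$ for a sample and a point of its choice. As in same-sample SEG, a sample may be evaluated more than once. Define
$$
J_\xi=\begin{bmatrix}0&B_\xi\\-B_\xi^\top&0\end{bmatrix},\qquad J=\mathbb EJ_\xi,\qquad \Xi=J_\xi-J,\qquad S=\mathbb E[\Xi^\top\Xi].
$$
Since $\Xi$ is skew-symmetric, also $S=\mathbb E[\Xi\Xi^\top]$.

**Assumption 2.1 (Coupling matrix).** *The entries of $B_\xi$ have finite fourth moments, $\|B\|\le L$, and for some $\sigma>0$,*
$$
\mathbb E\big[(\Xi^\top\Xi)^2\big]\preceq\sigma^2S .
$$

The moment condition holds whenever $\|B_\xi-B\|\le\sigma$ almost surely. It is the centered form of the condition that defines the maximal step size in Li et al. (2022). Because $S^2\preceq\mathbb E(\Xi^\top\Xi)^2$, it implies $S\preceq\sigma^2I$.

**Assumption 2.2 (Interpolation).** *There is a point $z^*$, unknown to the algorithm, such that $F_\xi(z)=J_\xi(z-z^*)$ almost surely.*

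## 3 LIFTED SEG WITH AVERAGING AND RESTARTING

To estimate the gradient field of (2) at $w=[z;u]$, draw four fresh samples with fields $F_1,\dots,F_4$. Put $r=F_3(z)-F_4(z)$ and
$$
\widehat G(w)=\begin{bmatrix}\eta\big(F_1(z)-F_1(z+u)\big)+\frac\gamma2\big(r-F_3(z+r)+F_4(z+r)\big)\\[2pt]-\eta F_2(z)\end{bmatrix}. \tag{5}
$$
This takes seven oracle calls, at most two on each sample. Starting from $w_0=[z_0;0]$ and using fresh samples in every evaluation, we iterate and average:
$$
w_{t+1/2}=w_t-\widehat G(w_t),\qquad w_{t+1}=w_t-\widehat G(w_{t+1/2}),\qquad \bar z_K=\frac1K\sum_{t=0}^{K-1}z_{t+1/2}. \tag{6}
$$
The step sizes are
$$
\eta=\frac1{4L}\wedge\frac1{32\,\sigma K^{1/4}},\qquad\gamma=\frac1{256\,\sigma^2}. \tag{7}
$$
Our first result is proved in §B.1.

**Theorem 3.1 (Averaged Iterate).** *Let Assumptions 2.1 and 2.2 hold. Let $z_0$ be square integrable and independent of the samples used in (6). For every $K\ge1$,*
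$$
\|F(\bar z_K)\|_\star\le\Big(\frac{8L}K\vee\frac{64\,\sigma}{K^{3/4}}\Big)\,\|z_0-z^*\|_\star .
$$

For a fixed comparator $z=[x;y]$ we have $f(\bar x_K,y)-f(x,\bar y_K)=-\langle z-z^*,F(\bar z_K)\rangle$. By (4), this gap decays like $K^{-3/4}$ in root mean square, even when $B$ is singular.

The exponent arises as follows. Noise carries second moment from $z$ to $u$ and from $u$ to $z$. In the trace, the penalty compensates only for the first transfer, and the second causes relative growth of order $\eta^2\sigma^2$ per step. In the squared Frobenius norm, the two transfers contribute the same leading term. Both can then be charged to the penalty, which leaves growth of order $\eta^4\sigma^4$.

Theorem 3.1 has the same norm on both sides, so it can be iterated without paying for the dimension in each epoch.

---

**Algorithm 1** Lifted SEG with Restarted Iteration Averaging

**Require:** initialization $\hat z_0$, epoch length $K$, number of epochs $E$

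1. **for** $j=1,\dots,E$ **do**
2. &emsp; Run $K$ steps of (6) from $w_0=[\hat z_{j-1};0]$ with the step sizes (7).
3. &emsp; Set $\hat z_j\leftarrow\bar z_K$.
4. **Output:** $\hat z_E$

---

**Theorem 3.2 (Averaging with Restarting).** *Let Assumptions 2.1 and 2.2 hold, and let $\lambda_{\min}(BB^\top)\ge\mu^2>0$. With*
$$
K=\Big\lceil\frac{16L}\mu\vee\Big(\frac{128\,\sigma}\mu\Big)^{4/3}\Big\rceil,
$$
*Algorithm 1 makes $14KE$ oracle calls, and its output satisfies*
$$
\|\hat z_E-z^*\|_\star\le2^{-E}\|\hat z_0-z^*\|,\qquad \mathbb E\|\hat z_E-z^*\|^2\le\sqrt{2d}\;4^{-E}\|\hat z_0-z^*\|^2 .
$$

The proof is in §B.2. Taking $E=\lceil\log_4(\sqrt{2d}/\epsilon)\rceil$ gives (3). The method stores a constant number of vectors, and we have not tried to optimize the numerical constants.

## 4 OPTIMALITY OF THE EXPONENT

Let $\mathcal G(\kappa,d)$ be the class of games (1) that satisfy Assumption 2.2, with $\|B_\xi\|\le1$ almost surely and $\lambda_{\min}(BB^\top)\ge\kappa^{-2}$. On this class Theorem 3.2 applies with $L=1$ and $\sigma=2$, and gives $O(\kappa^{4/3}\log(2d/\epsilon))$ calls.

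**Theorem 4.1 (Lower Bound).** *Fix $A\ge2$ and $\delta\in(0,1)$. For all sufficiently large $\kappa$, and for each of the two cases*

*(a) $n=\lfloor\kappa^{4/3}/\log^4\kappa\rfloor$ and $\log d=O(\log^2\kappa)$,*

*(b) $n=\lfloor\kappa^{4/3-\delta}\rfloor$ and $d\le\kappa^{O(A/\delta)}$,*

*there is a dimension $d$ of the stated size with the following property. For every randomized algorithm that draws at most $n$ samples and makes at most $\kappa^A$ oracle calls, there is a game in $\mathcal G(\kappa,d)$ with $z^*\ne0$ on which the output $\hat z$ satisfies*
$$
\mathbb P\Big(\|\hat z-z^*\|^2\ge\tfrac15\|z^*\|^2\Big)\ge0.9 .
$$

The proof is in Appendix C. Case (a) matches Theorem 3.2 up to a power of $\log\kappa$. Case (b) excludes every bound $\kappa^ad^{o(1)}$ with $a<4/3$. The two theorems also exhibit a threshold in polynomial dimension. With $\kappa^{4/3+\delta}$ samples, two calls per sample suffice. With $\kappa^{4/3-\delta}$ samples, no polynomial in $\kappa$ suffices.

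For $\mu\le\sigma\le L$, rescaling the hard games by $\sigma/2$ shows that the term $(\sigma/\mu)^{4/3}$ in (3) is necessary up to logarithms. The term $L/\mu$ is necessary even without noise (Dereziński et al., 2026).

The hard game is built from *links*. A link transmits a sign with strength $N^{-3/4}$ through a hidden direction in $\mathbb R^N$, and far fewer than $N$ samples of its random rows do not reveal that sign. Nonsingularity forces us to add equations that encode the hidden direction. We conceal each bit of this encoding in a chain of further links, and recurse. Every level multiplies the polynomial degree needed to recover the sign, while it increases the condition number only additively.

## 5 CONCLUSIONS

Under interpolation, stochastic bilinear games have oracle complexity $L/\mu+(\sigma/\mu)^{4/3}$ up to logarithmic factors, for all $\sigma\le L$. Restarted iteration averaging attains this bound once it is applied to the lifted game (2).

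Our bounds do not determine the exact logarithmic factors. Other open directions are adaptivity to $\mu$, the effect of small noise at the equilibrium, and whether any exponent below $2$ is possible for nonlinear convex-concave games under an error bound.

## A COMPARISON OF THEOREM 3.2 WITH EXISTING WORK

The table gives worst-case guarantees when $\|B_\xi-B\|\le\sigma\le L$. Here $\kappa=L/\mu$, and logarithmic factors are omitted.

| Result | Oracle calls | At $\sigma=L$ |
|---|---|---|
| Last-iterate SEG (Li et al., 2022, Theorem A.1) | $L^2/\mu^2$ | $\kappa^2$ |
| Restarted SEG (Li et al., 2022, Theorem 3.3) | $(L/\mu)(1+\sigma^2/\mu^2)$ | $\kappa^3$ |
| Theorem 3.2 | $L/\mu+(\sigma/\mu)^{4/3}$ | $\kappa^{4/3}$ |
| Theorem 4.1 (lower bound) | $(\sigma/\mu)^{4/3}$ | $\kappa^{4/3}$ |

The residual bounds of Chen and Luo (2024) and Lee and Kim (2026) have noise terms of order $K^{-1/2}$. Restarting a bound of that form requires epochs of length at least of order $(\sigma/\mu)^2$.

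## B TECHNICAL ANALYSIS IN §3

### B.1 Analysis of Theorem 3.1

Translate so that $z^*=0$. By skew-symmetry, $F_i(z)-F_i(z+v)=J_i^\top v$. Hence (5) reads $\widehat G(w)=(G+N)w$, where
$$
G=\begin{bmatrix}\gamma S&\eta J^\top\\-\eta J&0\end{bmatrix},\qquad N=\begin{bmatrix}\gamma(H-S)&\eta\,\Xi_1^\top\\-\eta\,\Xi_2&0\end{bmatrix},\qquad H=\tfrac12(\Xi_3-\Xi_4)^\top(\Xi_3-\Xi_4).
$$
Since $\mathbb EH=S$, the three nonzero blocks of $N$ are independent and centered.

Put $D=\operatorname{diag}(\gamma S,0)$ and $\alpha=128\eta^2\sigma^2$. By (7),
$$
G+G^\top=2D,\qquad\|G\|\le\tfrac12,\qquad\|D^{1/2}\|\le\tfrac1{16},\qquad\alpha\le\tfrac1{8\sqrt K}. \tag{8}
$$
For a symmetric matrix $X$ with diagonal blocks $X_{zz}$ and $X_{uu}$, define the noise operator and a norm by
$$
\mathcal N(X)=\mathbb E[NXN^\top],\qquad [X]=\alpha\|X\|_F+\tfrac18\|D^{1/2}X\|_F .
$$
We use two lemmas, both proved in §B.3. The first is the source of the exponent $3/4$.

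**Lemma B.1 (Noise).** *For symmetric $X$ and $Y$ we have $\langle Y,\mathcal N(X)\rangle\le[Y]\,[X]$. Moreover,*
$$
\|\mathcal N(X)\|_F\le\tfrac14[X],\qquad[\mathcal N(X)]\le\tfrac1{16}[X],\qquad\|\mathcal N(X)_{uu}\|_F\le\alpha[X].
$$

**Lemma B.2 (Dissipation).** *Let $T=I-G+G^2$. For symmetric $\Sigma$, put*
$$
Q=\big(\|D^{1/2}(I-G)\Sigma\|_F^2+\|G\Sigma\|_F^2\big)^{1/2},\qquad P=\alpha\|\Sigma\|_F+\tfrac18Q .
$$
*Then $\|T\Sigma T^\top\|_F^2\le\|\Sigma\|_F^2-\frac34Q^2$, and $[C\Sigma C^\top]\le\frac54P$ for each $C\in\{I,\ I-G,\ T,\ G^\top T\}$.*

*Proof of Theorem 3.1.* Let $\Sigma_t=\mathbb E[w_tw_t^\top]$, also at half-integer times. Let $Q_t$ and $P_t$ be the quantities of Lemma B.2 for $\Sigma_t$. Note that $\|\Sigma_0\|_F=\|z_0\|_\star^2$.

(i) *One step.* With independent copies $N,N'$ of the noise,
$$
w_{t+1/2}=(I-G)w_t-Nw_t,\qquad w_{t+1}=Tw_t+GNw_t-N'w_{t+1/2}.
$$
All cross moments vanish, so
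$$
\begin{aligned}
\Sigma_{t+1/2}&=(I-G)\Sigma_t(I-G)^\top+\mathcal N(\Sigma_t),\\
\Sigma_{t+1}&=T\Sigma_tT^\top+G\mathcal N(\Sigma_t)G^\top+\mathcal N(\Sigma_{t+1/2}).
\end{aligned}
$$
The two lemmas give
$$
[\Sigma_{t+1/2}]\le\tfrac54\cdot\tfrac{17}{16}P_t\le\tfrac43P_t. \tag{9}
$$
They also give
$$
\begin{aligned}
\langle T\Sigma_tT^\top,G\mathcal N(\Sigma_t)G^\top\rangle&\le[G^\top T\Sigma_tT^\top G]\,[\Sigma_t]\le\tfrac{25}{16}P_t^2,\\
\langle T\Sigma_tT^\top,\mathcal N(\Sigma_{t+1/2})\rangle&\le\tfrac53P_t^2,\\
\|G\mathcal N(\Sigma_t)G^\top+\mathcal N(\Sigma_{t+1/2})\|_F&\le\big(\tfrac5{64}+\tfrac13\big)P_t\le\tfrac12P_t.
\end{aligned}
$$
Expanding the square yields $\|\Sigma_{t+1}\|_F^2\le\|\Sigma_t\|_F^2-\frac34Q_t^2+7P_t^2$. Since $7P_t^2\le14\alpha^2\|\Sigma_t\|_F^2+\frac{14}{64}Q_t^2$, it follows from (8) that
$$
\|\Sigma_{t+1}\|_F^2+\tfrac12Q_t^2\le\Big(1+\frac1{4K}\Big)\|\Sigma_t\|_F^2 . \tag{10}
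$$

(ii) *Stability.* By (10), $\|\Sigma_t\|_F\le e^{1/8}\|\Sigma_0\|_F\le\frac65\|\Sigma_0\|_F$ for $t\le K$. Summing (10) then gives $\sum_{t<K}Q_t^2\le3\|\Sigma_0\|_F^2$. By Cauchy–Schwarz,
$$
\sum_{t<K}P_t\le\tfrac18\big(\tfrac65+\sqrt3\big)\sqrt K\,\|\Sigma_0\|_F\le\tfrac38\sqrt K\,\|\Sigma_0\|_F. \tag{11}
$$

(iii) *Telescoping.* Summing the updates of $u$ from $u_0=0$ gives
$$
u_K=\eta KF(\bar z_K)+\zeta,\qquad\zeta=\eta\sum_{t<K}\Xi^{(t)}z_{t+1/2},
$$
where $\Xi^{(t)}$ is the copy of $\Xi_2$ in the second evaluation of step $t$. The summands of $\zeta$ are martingale differences with second-moment matrices $\mathcal N(\Sigma_{t+1/2})_{uu}$. By Lemma B.1, (9) and (11),
$$
\|\zeta\|_\star^2\le\tfrac43\alpha\sum_{t<K}P_t\le\tfrac1{16}\|\Sigma_0\|_F.
$$
Also $\|u_K\|_\star^2\le\|\Sigma_K\|_F\le\frac65\|\Sigma_0\|_F$. By (4),
$$
(\eta K)^2\|F(\bar z_K)\|_\star^2\le2\big(\tfrac65+\tfrac1{16}\big)\|\Sigma_0\|_F\le4\|z_0\|_\star^2.
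$$
Substituting $\eta$ from (7) completes the proof. ∎

### B.2 Analysis of Theorem 3.2

*Proof of Theorem 3.2.* We have $\hat z_j-z^*=J^{-1}F(\hat z_j)$ and $\|J^{-1}\|\le1/\mu$. Each epoch uses fresh samples. Theorem 3.1, (4) and the choice of $K$ therefore give $\|\hat z_j-z^*\|_\star\le\frac12\|\hat z_{j-1}-z^*\|_\star$. Iterating proves the first claim, and (4) gives the second. ∎

### B.3 Auxiliary Proofs

*Proof of Lemma B.1.* For a fixed vector $v$, each of the four vectors $\Xi_i^\top\Xi_jv$ with $i,j\in\{3,4\}$ has mean squared norm at most $\sigma^2v^\top Sv$. For $i=j$ this is Assumption 2.1. For $i\ne j$ it follows from independence and $S\preceq\sigma^2I$. Hence $\mathbb E(H-S)^2\preceq\mathbb EH^2\preceq4\sigma^2S$.

Since the blocks of $N$ are independent and centered,
$$
\begin{aligned}
\langle Y,\mathcal N(X)\rangle={}&\gamma^2\,\mathbb E\langle Y_{zz}(H-S),(H-S)X_{zz}\rangle\\
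&+\eta^2\,\mathbb E\langle Y_{uu}\Xi,\Xi X_{zz}\rangle+\eta^2\,\mathbb E\langle X_{uu}\Xi,\Xi Y_{zz}\rangle .
\end{aligned}
$$
We apply Cauchy–Schwarz to each term. The first is at most
$$
4\gamma\sigma^2\|D^{1/2}Y\|_F\|D^{1/2}X\|_F=\tfrac1{64}\|D^{1/2}Y\|_F\|D^{1/2}X\|_F .
$$
For the second, $\mathbb E\|Y_{uu}\Xi\|_F^2\le\sigma^2\|Y_{uu}\|_F^2$ and $\mathbb E\|\Xi X_{zz}\|_F^2\le\gamma^{-1}\|D^{1/2}X\|_F^2$. As $\eta^2\sigma/\sqrt\gamma=\alpha/8$,
$$
\langle Y_{uu},\mathcal N(X)_{uu}\rangle=\eta^2\,\mathbb E\langle Y_{uu}\Xi,\Xi X_{zz}\rangle\le\tfrac\alpha8\|Y_{uu}\|_F\|D^{1/2}X\|_F . \tag{12}
$$
The third term obeys the same bound with $X$ and $Y$ exchanged. The three bounds sum to at most $[Y][X]$.

By (8), $[Y]\le\frac14\|Y\|_F$. Taking $Y=\mathcal N(X)$ gives the bounds on $\|\mathcal N(X)\|_F$ and $[\mathcal N(X)]$. The same choice in (12) gives the last claim. ∎

*Proof of Lemma B.2.* For a vector $v$ put $v'=(I-G)v$, so that $v=v'+Gv$ and $Tv=v'+G^2v$. Then
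$$
\|Tv\|^2-\|v\|^2=-2\langle v',Gv'\rangle+\|G^2v\|^2-\|Gv\|^2\le-2\|D^{1/2}v'\|^2-\tfrac34\|Gv\|^2 .
$$
In particular $\|T\|\le1$. Summing over the columns of $\Sigma$ and using $\|T\Sigma T^\top\|_F\le\|T\Sigma\|_F$ proves the first claim.

The identities $I=(I-G)+G$ and $T=(I-G)+G^2$, together with (8), give $\|D^{1/2}C\Sigma\|_F\le\frac{17}{16}Q$ for $C\in\{I,I-G,T\}$. Since $G^\top T=2DT-TG$,
$$
\|D^{1/2}G^\top T\Sigma\|_F\le\tfrac1{16}\big(\tfrac18\cdot\tfrac{17}{16}+1\big)Q\le Q .
$$
All four matrices $C$ satisfy $\|C\|^2\le\frac54$. For $C=I-G$ this uses $\langle v,Gv\rangle\ge0$. The second claim follows because $\frac{17}{16}\sqrt{5/4}\le\frac54$. ∎

## C TECHNICAL ANALYSIS IN §4

Notation in this appendix is independent of Appendix B. All limits are taken as $\kappa\to\infty$ with $A$ and $\delta$ fixed.

### C.1 Construction of the Hard Games

**Parameters.** Let $m=2\lceil8\log\kappa\rceil$ in case (a) and $m=2\lceil\kappa^{\delta/2}\rceil$ in case (b). Let $\ell=\lceil3A\log\kappa/\log(m/2)\rceil$, and let $t$ be the largest multiple of $4$ with $42\ell mt^3\le\kappa$. Put
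$$
N=t^4,\qquad\theta=t/N=t^{-3},\qquad\lambda=(3m)^{-1/2}.
$$
In case (a), $\ell\le\log\kappa$ for large $\kappa$, and $N=\Omega(\kappa^{4/3}/\log^{8/3}\kappa)$. In case (b), $\ell=O(A/\delta)$ and $N=\Omega(\kappa^{4/3-2\delta/3})$. In both cases $N\le\kappa^{4/3}$, and
$$
n\log N=o(N),\qquad Ne^{-m/8}=o(1),\qquad(m/2)^\ell\ge\kappa^{3A}. \tag{13}
$$

**Random rows.** Let $\mathcal E=\{s\in\{\pm1\}^N:\prod_cs_c=1\}$, which is closed under negation. For $s\in\mathcal E$ write $\hat s=s/\sqrt N$. Let $P_s$ be the uniform distribution on
$$
\big\{a\in\{\pm N^{-1/2}\}^N:\ \langle a,\hat s\rangle=\theta\big\}.
$$
By symmetry its mean is $\theta\hat s$. Fix $R\in\mathbb R^{(N-1)\times N}$ whose rows are orthonormal and orthogonal to the all-ones vector.

**Wires and links.** These are systems of linear equations. Each has a sign $\beta\in\{\pm1\}$, a scalar input $p$, and a vector $y$ of own variables, one of which is the output $q$. The input is not an own variable.

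- A *wire of level $0$* has the single variable $q$ and the equation $q-\beta p=0$.
- A *link of level $j\ge1$* has a key $s\in\mathcal E$. Its own variables are $v\in\mathbb R^N$, $q$, and those of $N$ inner wires of level $j-1$. Inner wire $c$ has sign $s_c$, input $\lambda v_c$, and an output that we call $v'_c$. The equations are those of the inner wires, together with
$$
\langle a,v\rangle-\theta p=0,\qquad\langle a',v\rangle-\theta q=0,\qquad Rv'=0, \tag{14}
$$
where $a\sim P_s$ and $a'\sim P_{\beta s}$.
- A *wire of level $j\ge1$* consists of $m$ links of level $j$ in series, each output being the next input. Its sign is the product of their signs.

In each case there are as many equations as own variables. A wire of level $j$ has at most $(3mN)^j$ of them.

The signs and keys specify a distribution over linear systems. One *sample* draws fresh independent rows $a,a'$ in every link. The *mean equations* replace $a$ by $\theta\hat s$ and $a'$ by $\beta\theta\hat s$.

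**Lemma C.1 (Conditioning).** *For every wire of level $j$ the following hold.*

1. *There is a vector $y^\circ(p)$, linear in $p$, that solves the equations of every sample. Its output is $\beta p$, and $\|y^\circ(p)\|^2\le3mp^2$.*
2. *For every sample and all $p,y$, the squares of the left-hand sides sum to at most $2p^2+6\|y\|^2-3q^2$.*
3. *If $r$ is the vector of left-hand sides of the mean equations at $(p,y)$, then*
$$
|q-\beta p|\le\frac{\sqrt{2m}}\theta\|r\|,\qquad\|y-y^\circ(p)\|\le\Gamma_j\|r\|,\qquad\text{where }\ \Gamma_j=1+\frac{10jm}\theta .
$$

**Blocks.** A *block* is a wire of level $\ell$ whose input is the constant $\lambda$, with one more variable $y_0$ and one more equation $q-\lambda y_0=0$. Divide all equations by $3$. This gives a square system whose right-hand side is a fixed vector, the same for all signs, keys and samples.

By part 1 of Lemma C.1, all samples have a common solution. It has $y_0=\beta$ and squared norm at most $2$.

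The system matrix acts by evaluating the left-hand sides at $p=0$. By part 2, every sample matrix has norm at most $\sqrt6/3<1$. By part 3, the inverse of the mean matrix has norm at most
$$
3\Big(\Gamma_\ell+\frac{1+\sqrt{2m}/\theta}\lambda\Big)\le\frac{42\ell m}\theta\le\kappa. \tag{15}
$$

**The prior.** We draw signs and keys from the top down. The sign of the outermost wire is uniform. Given the sign of a wire, the signs of its links are uniform subject to their product. Every key is uniform on $\mathcal E$ and fixes the signs of the inner wires. These choices are otherwise independent.

### C.2 Analysis of Theorem 4.1

We use two further lemmas. The first says that low-degree polynomials cannot predict the sign of a block.

**Lemma C.2 (Degree).** *Draw a block from the prior, and then draw $n$ samples of it. Uniformly over real polynomials $\phi$ of degree at most $2\kappa^A$ in the entries of the $n$ sample matrices,*
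$$
\mathbb P(\beta\phi\le0)\ge\tfrac12-o(1).
$$

The second reduces general algorithms to algebraic ones. Given matrices $B_1,\dots,B_n\in\mathbb R^{d_1\times d_1}$ and a vector $b$, a *program of length $k$* computes
$$
v_0=b,\qquad v_j=C_j\sum_{i<j}c_{ji}v_i\quad(1\le j\le k),
$$
and outputs a linear combination of $v_0,\dots,v_k$. Here each $C_j$ is a linear combination of the $B_i$ and their transposes. All coefficients are real parameters, and there are at most $2nk+(k+1)^2$ of them. The output has degree at most $k$ in the matrix entries and at most $2k+1$ in the parameters.

Identify $\mathbb R^{d_1d_2}$ with the $d_1\times d_2$ matrices, on which $B_i\otimes I$ acts as left multiplication by $B_i$.

**Lemma C.3 (Rotation).** *Fix $B_1,\dots,B_n$ and $b,y^*\in\mathbb R^{d_1}$, and let $d_2=\lceil\kappa\rceil(k+1)d_1$. Let $U,V$ be independent Haar orthogonal maps of $\mathbb R^{d_1d_2}$. Suppose an algorithm receives $U(be_1^\top)$, makes $k$ adaptive products with the matrices $U(B_i\otimes I)V^\top$ or their transposes, and outputs $\hat y$. With probability at least $1-100/\kappa$, some program of length $k$ has an output $\tilde y$ with*
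$$
\|\hat y-V(y^*e_1^\top)\|^2\ge0.99\,\|\tilde y-y^*\|^2 .
$$

*Proof of Theorem 4.1.* Put $k=2\lfloor\kappa^A\rfloor$ and $D=\lceil\kappa^{3A}\rceil$.

(i) *The game.* Draw $D$ independent blocks from the prior. Let $B_\xi y=b$ be their direct sum, with the blocks sampled independently. Call its dimension $d_1$ and its common solution $y^*$, so that $0<\|y^*\|^2\le2D$.

With $d_2,U,V$ as in Lemma C.3, take the game with coupling matrix $U(B_\xi\otimes I)V^\top$, $g^x_\xi=-U(be_1^\top)$ and $g^y_\xi=0$. It interpolates at $z^*=[0;V(y^*e_1^\top)]$. By §C.1 it belongs to $\mathcal G(\kappa,d)$ with $d=d_1d_2$. We have $\log d=O((\ell+A)\log\kappa)$, as required in both cases. One oracle call can be simulated by two products.

(ii) *All programs fail simultaneously.* A program acts on all blocks with the same parameters. Say that it *fails* on a block if $\beta\tilde y_0\le0$, where $\tilde y_0$ is its output in that block's coordinate $y_0$. The blocks with their $n$ samples are i.i.d. By Lemma C.2, each fixed program fails on a block with probability at least $0.49$. To make this uniform over programs we use two standard results.

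- Any $r\ge P$ real polynomials of degree at most $g$ in $P$ variables take at most $(8egr/P)^P$ sign patterns in $\{-,0,+\}^r$. This is Warren's bound, in the form given by Goldberg and Jerrum (1995).
- Suppose a class of events has at most $\Pi$ traces on any $2D$ points, and $D\epsilon^2\ge2$. Then, except with probability $4\Pi e^{-D\epsilon^2/8}$, all their frequencies among $D$ i.i.d. points are within $\epsilon$ of their probabilities (Vapnik and Chervonenkis, 1971).

Our programs have $P=O(\kappa^{2A})$ parameters, and $g=2k+1$. So $\log\Pi=O(\kappa^{2A}\log\kappa)=o(D)$. Take $\epsilon=0.01$. With probability $1-o(1)$, every program of length $k$ fails on at least $0.48D$ blocks. Each failure contributes at least $1$ to the squared error, so every program then satisfies
$$
\|\tilde y-y^*\|^2\ge0.48D\ge0.24\|y^*\|^2 .
$$

(iii) *Conclusion.* Apply Lemma C.3 conditionally on the blocks and their samples. With probability $1-o(1)$,
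$$
\|\hat z-z^*\|^2\ge0.99\cdot0.24\,\|z^*\|^2\ge\tfrac15\|z^*\|^2 .
$$
This probability is an average over the signs, the keys and $U,V$. For large $\kappa$, some fixed choice of them therefore gives probability at least $0.9$. ∎

### C.3 Auxiliary Proofs

#### C.3.1 Proof of Lemma C.1

All three claims hold at level $0$. Assume them at level $j-1$.

(1) In a link take $v=p\hat s$ and $q=\beta p$, and give each inner wire its solution. Then $v'_c=\lambda p/\sqrt N$ for every $c$, so (14) holds for every sample. The squared norm of this solution is at most $2p^2+3m\lambda^2p^2=3p^2$. Placing $m$ links in series gives the claim.

(2) Since $\|a\|=\|a'\|=1$, the equations (14) contribute at most $4\|v\|^2+2p^2+2q^2+\|v'\|^2$. The inner wires, with variables $y_{\rm in}$, contribute at most $2\lambda^2\|v\|^2+6\|y_{\rm in}\|^2-3\|v'\|^2$. The total for a link is thus at most $2p^2+6\|y\|^2-3q^2$. In series, each term $-3q^2$ absorbs the term $2p^2$ of the next link.

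(3) Consider a link with residual vector $r$. Its first two mean equations have residuals
$$
r_1=\theta(\langle\hat s,v\rangle-p),\qquad r_2=\theta(\beta\langle\hat s,v\rangle-q).
$$
Hence
$$
|q-\beta p|=|\beta r_1-r_2|/\theta\le\sqrt2\,\|r\|/\theta. \tag{16}
$$
This bound does not involve the inner wires, which is why the losses do not multiply across levels.

By induction, $\|v'-\lambda\,s\circ v\|\le\sqrt{2m}\,\|r\|/\theta$. Also $\|Rv'\|\le\|r\|$ and $\|R(s\circ v)\|=\|v-\langle\hat s,v\rangle\hat s\|$. Therefore
$$
\|v-p\hat s\|\le\Big(\frac1\theta+\frac{1+\sqrt{2m}/\theta}\lambda\Big)\|r\|\le\frac{3m}\theta\|r\|.
$$
The inner variables are within $\Gamma_{j-1}\|r\|$ of their solution for the inputs $\lambda v$. By part 1, that solution is within $\|v-p\hat s\|$ of the solution for the inputs $\lambda p\hat s$. Adding these errors and (16), the own variables of the link are within $(\Gamma_{j-1}+7m/\theta)\|r\|$ of its solution for the input $p$.

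Now consider a wire with residual vector $r$. By (16) and Cauchy–Schwarz, the output of each link is within $\sqrt{2m}\,\|r\|/\theta$ of its value in $y^\circ(p)$. This proves the first bound.

For the second, compare each link first with its solution for its actual input, and then with its part of $y^\circ(p)$. Different links have disjoint residuals, and a link's solution for input $p$ has norm at most $\sqrt3\,|p|$. Hence
$$
\|y-y^\circ(p)\|\le\Big(\Gamma_{j-1}+\frac{7m}\theta+\sqrt{3m}\cdot\frac{\sqrt{2m}}\theta\Big)\|r\|\le\Gamma_j\|r\|.\qquad∎
$$

#### C.3.2 Proof of Lemma C.2

**Step 1: the rows of a link hide its sign.** Let $s$ be uniform on $\mathcal E$. Let $Q_\beta$ be the joint law of $n$ rows from $P_s$ and $n$ rows from $P_{\beta s}$, averaged over $s$. We show that $\mathrm{TV}(Q_+,Q_-)=o(1)$.

Let $\pi_i(u)$ be the probability that $i$ independent uniform signs sum to $u$. Since $(N-t)/2$ is even, $w=\sqrt N\,a$ lies in $\mathcal E$ when $a\sim P_s$. Its density with respect to the uniform law on $\mathcal E$ is $\mathbf 1\{\langle w,s\rangle=t\}/(2\pi_N(t))$.

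Suppose $s,s'\in\mathcal E$ differ in $i$ coordinates, so that $i$ is even. The conditions $\langle w,s\rangle=\langle w,s'\rangle=t$ say that $w\circ s$ sums to $0$ on those coordinates and to $t$ on the others. The two densities therefore have inner product
$$
\psi(i)=\frac{\pi_i(0)\,\pi_{N-i}(t)}{2\,\pi_N(t)^2}.
$$
The same holds for $-s$ and $-s'$. So for both values of $\beta$, the chi-square divergence of $Q_\beta$ from the uniform product law is $\mathbb E\,\psi(i)^{2n}-1$, where $s,s'$ are independent and uniform on $\mathcal E$.

Put $\omega=1-2i/N$. Since $\mathcal E$ is half of the hypercube, Hoeffding's inequality gives $\mathbb P(|\omega|>x)\le4e^{-Nx^2/2}$. Stirling's formula gives
$$
\pi_i(u)=\sqrt{2/(\pi i)}\,\exp\big(-u^2/(2i)+O(1/i)\big)
$$
for $|u|\le\sqrt i$ of the same parity as $i$. Using $t^2=\sqrt N$, we obtain for $|\omega|\le\frac12$
$$
\log\psi(i)=-\tfrac12\log(1-\omega^2)+\frac\omega{\sqrt N(1+\omega)}+O(1/N)\le\frac CN\,(N\omega^2+1),
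$$
with an absolute constant $C$. This range contributes at most $\mathbb E\exp\big(2C(n/N)(N\omega^2+1)\big)=1+o(1)$, by the tail bound and $n=o(N)$.

For every $i$ we have $\psi(i)\le1/(2\pi_N(t))=O(\sqrt N)$. The range $|\omega|>\frac12$ thus contributes at most $4\exp(-N/8+O(n\log N))$, which is $o(1)$ by (13). Both divergences tend to zero. In particular, $\mathrm{TV}(Q_+,Q_-)\le\frac18$ for large $\kappa$.

**Step 2: the sign is a long parity.** The *record* of a wire or link is the triple $(\rho,\tau,\beta)$. Here $\rho$ lists all its random rows, at all levels and in all $n$ samples, and $\tau$ lists the signs of all its level-$0$ wires. Given $\rho$, the sample matrices are affine functions of $\tau$.

Call a law of records an *$M$-cube* if it has the following form, with $x$ uniform on $\{\pm1\}^M$:

- $\rho$ is constant;
- each entry of $\tau$ is a fixed one of $\pm1,\pm x_1,\dots,\pm x_M$;
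- $\beta=\pm x_1\cdots x_M$, with a fixed sign.

We claim that, under the prior, the record of a level-$j$ wire with uniform sign is a mixture in which $(m/2)^j$-cubes have total weight at least $1-e^{-m/8}$.

At level $0$ the record is a $1$-cube. Assume the claim at level $j-1$, put $M=(m/2)^{j-1}$, and merge the remaining weight into one component. The sign is uniform in every cube, and hence also in the remaining component. A wire with a prescribed sign can therefore be generated by drawing its component independently of that sign, and then conditioning within the component.

*Links.* Consider a level-$j$ link with uniform sign $\beta$. Independently of $\beta$, draw the rows in (14) and the key twice. Let $(\rho^+,s^+)$ have their law given $\beta=1$, and let $(\rho^-,s^-)$ have their law given $\beta=-1$. By Step 1 we can couple these so that $\rho^+=\rho^-$ with probability at least $\frac78$. The link uses $(\rho^\beta,s^\beta)$.

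Draw also the components of the $N$ inner wires. With probability at least $\frac78-Ne^{-m/8}\ge\frac34$, the rows agree and all these components are cubes. Condition on such an outcome. The sign is still uniform, so we may write $\beta=x_1\cdots x_M$ with $x$ uniform. Generate the point $x^{(c)}$ of the $c$-th cube as follows.

- If $s^+_c=s^-_c$, draw $x^{(c)}$ uniformly among the points with sign $s^+_c$.
- Otherwise the required sign is $s^+_c\beta$. Draw $u^{(c)}$ uniformly among the points with sign $s^+_c$, and set $x^{(c)}=u^{(c)}\circ x$.

These draws are independent of one another and of $x$. Given $x$, the points $x^{(c)}$ are independent and uniform subject to their required signs, so they have the correct law. Conditioning on all draws except $x$ leaves an $M$-cube. Thus $M$-cubes have weight at least $\frac34$ in the record of a link.

*Wires.* In a level-$j$ wire with uniform sign, the $m$ links are independent and have uniform signs. By Hoeffding's inequality, at least $m/2$ of them fall in cube components with probability at least $1-e^{-m/8}$. Keep $m/2$ of these and condition on the records of all other links. What remains is an $(mM/2)$-cube, which proves the claim.

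**Step 3: low degree cannot predict parity.** This step is the argument of Aspnes et al. (1994). Let $M=(m/2)^\ell\ge\kappa^{3A}$ and $k=\lfloor2\kappa^A\rfloor$. On an $M$-cube, $\phi$ is a polynomial of degree at most $k$ in $x$. Let $Z=\{x:\beta\phi\le0\}$, and let $r$ be the largest integer with $2r+k<M$.

Suppose that $|Z|<\sum_{i\le r}\binom Mi$. Then some nonzero multilinear polynomial $g$ of degree at most $r$ vanishes on $Z$. The sum $\sum_xg^2\phi\beta$ is positive, because its terms vanish on $Z$, are nonnegative off $Z$, and are not all zero. But the sum is also zero, because $g^2\phi$ has degree less than $M$ and $\beta=\pm x_1\cdots x_M$. This contradiction shows that
$$
2^{-M}|Z|\ge\mathbb P\big(\mathrm{Bin}(M,\tfrac12)\le r\big)=\tfrac12-O(k/\sqrt M)=\tfrac12-o(1).
$$
By Step 2, the cubes have total weight $1-o(1)$, and the lemma follows. ∎

#### C.3.3 Proof of Lemma C.3

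Fix the internal randomness of the algorithm. Draw in advance $k+1$ independent standard Gaussian $d_1\times d_2$ matrices.

We expose $U$ and $V$ gradually. At each time $U$ is exposed on a subspace $\mathcal X$ and $V$ on a subspace $\mathcal Y$. Given the past, they are independent and uniform among the orthogonal extensions of their exposed parts. Initially $\mathcal X=\operatorname{span}(be_1^\top)$ and $\mathcal Y=\{0\}$.

Suppose the algorithm requests $U(B_i\otimes I)V^\top v$. If $v\notin V\mathcal Y$, consider its normalized component orthogonal to $V\mathcal Y$. The preimage of this unit vector under $V$ is uniform on the unit sphere of $\mathcal Y^\perp$. Generate it by projecting the next Gaussian matrix onto $\mathcal Y^\perp$ and normalizing, and add it to $\mathcal Y$. Now $V^\top v\in\mathcal Y$. Add the product $(B_i\otimes I)V^\top v$ to $\mathcal X$, expose $U$ on it, and answer the request.

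Transposed requests are handled symmetrically, and $V^\top\hat y$ is exposed in the same way at the end. By induction, each vector that gets multiplied by $B_i\otimes I$ or its transpose is a linear combination of $be_1^\top$, the Gaussian matrices and earlier products. So is $V^\top\hat y$.

Let $h\in\mathbb R^{d_2}$ be the projection of $e_1$ onto the orthogonal complement of all rows of the Gaussian matrices. Those rows span a uniformly random subspace of dimension $(k+1)d_1$, so $\mathbb E(1-\|h\|^2)\le1/\kappa$. By Markov's inequality, $\|h\|^2\ge0.99$ with probability at least $1-100/\kappa$.

On this event define $\Phi(Y)=Yh/\|h\|^2$ for $d_1\times d_2$ matrices $Y$. This linear map annihilates the Gaussian matrices and commutes with left multiplication. It also satisfies $\Phi(ye_1^\top)=y$ for every $y$, since $\langle e_1,h\rangle=\|h\|^2$. Applying $\Phi$ to the linear relations above shows that $\tilde y=\Phi(V^\top\hat y)$ is the output of a program of length $k$. Finally,
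$$
\|\tilde y-y^*\|=\|\Phi(V^\top\hat y-y^*e_1^\top)\|\le\frac{\|\hat y-V(y^*e_1^\top)\|}{\|h\|}.\qquad∎
$$
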